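# When Information Can Be Measured from Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alghamdi and Calmon expressed differential entropy in terms of moments by inserting the error of the best polynomial estimator (the PMMSE) into the I-MMSE relation. They proved their formula for inputs having a moment-generating function. We determine exactly when it holds, in every dimension. The PMMSE converges to the MMSE either at every signal-to-noise ratio or at none. It converges if and only if the channel output is determined by its moments, and we translate this into a transport–entropy condition on the input. When the formula fails, its value exceeds the entropy of every distribution with the given moments. This can happen even when the input is determined by its moments.

The main ingredient is a solution of the multivariate determinacy problem for a class of densities containing all Gaussian convolutions with finite moments. For these densities, determinacy, denseness of polynomials in $L^1$, and denseness in every $L^q$ with $q<\infty$ coincide, and each is equivalent to a generalized Krein condition.

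## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$, let $N$ be an independent standard normal vector, and write $\mathrm{mmse}(X,t)$ for the least mean-square error in estimating $X$ from $\sqrt tX+N$. The I-MMSE relation [2] gives

$$h(X)=\frac12\int_0^\infty\Big(\mathrm{mmse}(X,t)-\frac d{2\pi e+t}\Big)dt. \tag{1}$$

Alghamdi and Calmon [1] restricted the estimator to polynomials of degree at most $n$. The resulting error $\mathrm{pmmse}_n(X,t)$ depends on finitely many moments of $X$, and so does

$$h_n(X):=\frac12\int_0^\infty\Big(\mathrm{pmmse}_n(X,t)-\frac d{2\pi e+t}\Big)dt. \tag{2}$$

They showed that $\mathrm{pmmse}_n\to\mathrm{mmse}$ and $h_n(X)\to h(X)$ when $X$ has a moment-generating function (MGF). These quantities make sense whenever $X$ has finite moments. In this paper, we identify all inputs for which the two limits hold.

### 1.1 Overview of Main Results

A distribution is *determinate* if no other distribution has the same moments. Theorems 2 and 3 show that every $X$ with finite moments and finite entropy falls into exactly one of two cases.

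- **Type A.** For every $t>0$, the law of $\sqrt tX+N$ is determinate and $\mathrm{pmmse}_n(X,t)\to\mathrm{mmse}(X,t)$. Moreover, $h_n(X)\to h(X)$.
- **Type B.** For every $t>0$, that law is indeterminate and $\lim_n\mathrm{pmmse}_n(X,t)>\mathrm{mmse}(X,t)$. Moreover,
$$\lim_{n\to\infty}h_n(X)>\max\{h(Z): Z\text{ has the same moments as }X\}.$$

In particular, the amount of Gaussian noise has no effect on determinacy, provided that it is positive. Its presence does matter: Theorem 4 exhibits a determinate input of type B.

The type is decided by the following objects.

**Definition 1.** A probability measure $\omega$ on $\mathbb R^d$ with $\int\log(1+|x|)\,d\omega<\infty$ is a *Jensen measure* if there is a point $z\in\mathbb C^d\setminus\mathbb R^d$ such that

$$\log|p(z)|\le\int\log|p|\,d\omega\quad\text{for every complex polynomial }p.$$

We prove that $X$ is of type B if and only if there are jointly distributed $X',Y'$ such that

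$$P_{Y'}\text{ is a Jensen measure},\qquad D(P_{X'}\|P_X)<\infty,\qquad \mathbb E|X'-Y'|^2<\infty. \tag{3}$$

These results rest on Theorem 1, which concerns the moment problem alone. It states that a density $\rho$ on $\mathbb R^d$ obeying a mild regularity condition is indeterminate if and only if

$$\int\log\frac1\rho\,d\omega<\infty\quad\text{for some Jensen measure }\omega. \tag{4}$$

The Cauchy law is a Jensen measure on $\mathbb R$, with $z=i$, and for this choice (4) is Krein's classical sufficient condition. Thus Krein's condition becomes necessary and sufficient, in every dimension, once all Jensen measures are allowed.

Our results concern convergence only. They provide no rates.

### 1.2 Related Literature

On the line, M. Riesz proved that polynomials are dense in $L^2$ of a determinate measure, and for an indeterminate measure their closure consists of entire functions [3]. This theory breaks down in several variables. There are several notions of determinacy [4], and determinacy does not imply denseness in $L^2$ [5, 6]. Petersen's theorems [7] give sufficient conditions in terms of marginals, and one of them is used in [1]. Theorem 1 shows that these distinctions disappear for regular densities. Berg [8] showed that convolution need not preserve determinacy, which is the reason given in [1] for assuming an MGF.

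The use of subharmonic minorants in one-dimensional weighted approximation, and of regularity conditions resembling (5) below, is developed in Koosis's books [9]; see also [10]. Our approximation argument follows the $\bar\partial$-method of Hörmander and Wermer [11] for compact totally real sets. The additional difficulty here is that the available plurisubharmonic weights may grow at very different rates in different directions. The duality producing Jensen measures is a weighted form of Edwards's theorem [12].

Carron [13] observed that determinacy suffices for moments to capture Fisher information. In [1] it is shown that the conditional mean in a scalar Gaussian channel is a polynomial only for Gaussian or constant inputs. Our converse uses the related fact that non-Gaussian output densities have complex zeros, which also underlies [14]. Dimension-free rates for strongly log-concave and related laws are proved in [15, 16]. Those laws have MGFs and are of type A.

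### 1.3 Paper Organization

Section 2 states the theorem on the moment problem, and Sections 3 and 4 prove its two halves. Section 5 treats the PMMSE, and Section 6 treats entropy and mutual information. Section 7 gives a determinate input of type B. Three auxiliary lemmas are proved in the appendices.

### 1.4 Notation

Points of $\mathbb C^d$ are written $z=x+iy$ with $x,y\in\mathbb R^d$, and $z\cdot w=\sum_jz_jw_j$. We write $|E|$ for the Lebesgue measure of a set $E$, $P_X$ for the law of $X$, and $D$ for relative entropy. Plurisubharmonic is abbreviated psh. Positive constants $c,C$ may change from line to line.

### 1.5 Assumptions

The input $X$ always has finite moments of all orders. It need not have a density, except when its entropy is discussed. In Sections 2–4, $\nu$ is a probability measure whose density $\rho$ is regular in the following sense.

**Definition 2.** A bounded, continuous, positive probability density $\rho$ on $\mathbb R^d$ with finite moments is *regular* if, for some $A\ge1$, the function $W:=1+\log(\sup\rho/\rho)$ satisfies

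$$W(x+a)\le A\big(W(x)+|a|^A\big)\quad\text{for all }x,a\in\mathbb R^d. \tag{5}$$

Since $W\ge1$, the values of $W$ at points a bounded distance apart are comparable. The unit ball around $x$ therefore has mass at least $ce^{-CW(x)}$. Finiteness of the moments then gives

$$W(x)/\log|x|\to\infty\quad\text{as }|x|\to\infty. \tag{6}$$

## 2 The Moment Problem for Regular Densities

**Theorem 1.** *If $\nu$ has a regular density $\rho$ on $\mathbb R^d$, the following are equivalent:*

1. *$\nu$ is determinate;*
2. *polynomials are dense in $L^1(\nu)$;*
3. *polynomials are dense in $L^q(\nu)$ for every $1\le q<\infty$;*
4. *$\int\log(1/\rho)\,d\omega=\infty$ for every Jensen measure $\omega$.*

### 2.1 Setup for the Proof of Theorem 1

Let $\mathcal U$ be the cone of continuous psh functions $u:\mathbb C^d\to[0,\infty)$ with $u(z)=O(\log(2+|z|))$. It contains $\log^+|p|$ for every polynomial $p$. It is closed under finite maxima, translations, the substitution $z\mapsto\bar z$, and the maps $u\mapsto(u-b)^+$ for $b\in\mathbb R$. Define the envelope

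$$\Lambda(z):=\sup\{u(z):u\in\mathcal U,\ u\le W\text{ on }\mathbb R^d\}\in[1,\infty].$$

Taking a finite cover and then a maximum gives the following fact.

> $(*)$ If $\Lambda=\infty$ on a compact set $Q$, then for every $K$ there is $u\in\mathcal U$ with $u\le W$ on $\mathbb R^d$ and $u>K$ on $Q$.

We also use a version of the three-lines theorem.

**Lemma 1.** *Let $w$ be continuous and subharmonic on $\mathbb C$, with $w(\zeta)\le C\log(2+|\zeta|)$. Suppose that $w(\tau+ij)\le b_j(1+|\tau|)^m$ for $\tau\in\mathbb R$ and $j\in\{0,1\}$, where $b_j\ge0$. Then*

$$w(i\theta)\le C_m\big((1-\theta)b_0+\theta b_1\big),\qquad 0\le\theta\le1.$$

*Proof.* See Appendix A. ∎

### 2.2 Proof Steps

1. If $\Lambda=\infty$ at every non-real point, then all four conditions of Theorem 1 hold (Section 3).
2. If $\Lambda$ is finite at some non-real point, then all four conditions fail (Section 4).

## 3 Weighted Polynomial Approximation in Several Variables

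**Proposition 1.** *Suppose $\Lambda=\infty$ on $\mathbb C^d\setminus\mathbb R^d$. For every $\kappa>0$ and every bounded continuous $f$ on $\mathbb R^d$, there are polynomials $p_k$ with $\sup|f-p_k|e^{-\kappa W}\to0$.*

*Proof.* Fix $\xi\in\mathbb R^d$ and set $F(z)=e^{-z\cdot z+i\xi\cdot z}$. We first approximate $F$ in $L^2(e^{-\kappa W}dx)$. Let $0<\eta\le1$ and $K\ge1$. In Steps 1–3 and in (13), constants depend only on $\rho$ and $\xi$.

**Step 1: a psh weight.** By $(*)$, there is $u\in\mathcal U$ with $u\le\eta W$ on $\mathbb R^d$ and $u\ge K$ on $\{|x|\le1,\ 1\le|y|\le2\}$. Replacing $u$ by $\max(u(z),u(\bar z))$, we may assume $u(\bar z)=u(z)$.

Put $m=d+A$, and let $k$ be the probability density on $\mathbb R^d$ proportional to $(1+|a|^2)^{-m}$. Define

$$\Phi(z):=\int u(z+a)k(a)\,da,\qquad \varphi(y):=\Phi(iy).$$

Then $\Phi\in\mathcal U$ and $\varphi$ is even. By (5) and the choice of $u$,

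$$\Phi(x)\le C\eta W(x)\ \text{ on }\mathbb R^d,\qquad \varphi(y)\ge cK\ \text{ for }1\le|y|\le2. \tag{7}$$

With $J(b):=2^m(1+|b|^2)^m$, we have $k(a-b)\le J(b)k(a)$. Hence

$$\Phi(z+b)\le J(b)\Phi(z),\qquad b\in\mathbb R^d. \tag{8}$$

Apply Lemma 1 to $\zeta\mapsto\Phi(x+iy_0+\zeta(y_1-y_0))$, using (8) on the two boundary lines. For $|y_0|,|y_1|\le2$ and $0\le\theta\le1$, this gives

$$\Phi\big(x+i((1-\theta)y_0+\theta y_1)\big)\le C\big((1-\theta)\Phi(x+iy_0)+\theta\,\Phi(x+iy_1)\big). \tag{9}$$

**Step 2: the shape of the weight near $\mathbb R^d$.** By (7) and (9), there is a constant $C_0$ such that $\varphi(y/\lambda)\le C_0$ whenever $|y|\le2$, $\lambda\ge2$ and $\varphi(y)\le\lambda$. Let $E$ be the convex hull of $\{y:|y|\le1,\ \varphi(y)\le C_0\}$. Then

$$\{y:|y|\le2,\ \varphi(y)\le\lambda\}\subset\lambda E\qquad(\lambda\ge2).$$

Thus $E$ is a symmetric convex subset of the unit ball with $|E|>0$. By Carathéodory's theorem and $d$ applications of (9), $\varphi\le C$ on $E$. Moreover, for $T\ge1$,

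$$\int_{|y|\le2}e^{-\varphi(y)/T}dy\le|E|\int_0^\infty(2+Ts)^de^{-s}ds\le CT^d|E|. \tag{10}$$

We have no lower bound on $|E|$ in terms of $K$. None is needed, because $|E|$ cancels between the next two steps.

**Step 3: construction of the polynomial.** Let $\chi(y)$ be a fixed smooth cutoff, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Set $\alpha:=F\,\bar\partial\chi$. On the support of $\alpha$, we have $|F|^2\le Ce^{-2|x|^2}$, and (7) and (8) give

$$\Phi(x+iy)\ge\frac{\varphi(y)}{J(x)}\ge\frac{cK+\varphi(y)}{2J(x)}.$$

By (10),

$$\int_{\mathbb C^d}|\alpha|^2e^{-\Phi}\le\varepsilon_K|E|,\qquad \varepsilon_K:=C\int_{\mathbb R^d}J(x)^de^{-2|x|^2-cK/(2J(x))}dx. \tag{11}$$

Dominated convergence shows that $\varepsilon_K\to0$ as $K\to\infty$.

Hörmander's theorem [17, Theorem 4.4.2] states that if $\Phi$ is psh on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\Phi}<\infty$, then $\bar\partial g=\alpha$ has a solution satisfying

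$$\int_{\mathbb C^d}\frac{|g|^2e^{-\Phi}}{(1+|z|^2)^2}\le\int_{\mathbb C^d}|\alpha|^2e^{-\Phi}. \tag{12}$$

The function $p:=\chi F-g$ is entire. Since $\Phi$ has logarithmic growth, $p$ is square-integrable against a negative power of $1+|z|$. It is therefore a polynomial. On $\{|y|<1\}$, the function $g=F-p$ is holomorphic.

**Step 4: the error on $\mathbb R^d$.** Fix $j\in\mathbb Z^d$ and put $\delta=1/J(j)<1$. The set

$$B:=\{w\in\mathbb C^d:\zeta w\in\delta(E+iE)\text{ whenever }|\zeta|\le1\}$$

is invariant under multiplication by unimodular scalars, and it contains $\frac\delta2(E+iE)$. The sub-mean inequality on $x+B$ therefore gives

$$|g(x)|^2\le\frac{C}{\delta^{2d}|E|^2}\int_{\delta E}\int_{\delta E}|g(x+a+iy)|^2\,da\,dy.$$

Integrate over $x\in j+[0,1]^d$, and set $r=\sqrt d+1$. We obtain

$$\int_{j+[0,1]^d}|g|^2\le\frac{C}{\delta^d|E|}\int_{|x-j|\le r}\int_{\delta E}|g(x+iy)|^2\,dy\,dx.$$

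For $|x-j|\le r$ and $y\in E$, inequalities (7)–(9) give

$$\Phi(x+i\delta y)\le C\big(\Phi(x)+\delta J(x)\varphi(y)\big)\le C\big(\eta W(j)+1\big).$$

Combining this with (11) and (12),

$$\int_{j+[0,1]^d}|F-p|^2\le C(1+|j|)^Ce^{C\eta W(j)}\,\varepsilon_K. \tag{13}$$

On this cube, $W\ge cW(j)$. Choose $\eta$ with $C\eta\le c\kappa/2$, and sum over $j$ using (6). The result is $\int|F-p|^2e^{-\kappa W}\le C_\kappa\varepsilon_K$, which tends to zero.

**Step 5: uniform approximation.** By uniqueness of the Fourier transform, the functions $F$ span a dense subspace of $L^2(e^{-\kappa W}dx)$. Hence polynomials are dense in this space, for every $\kappa>0$.

Let $f$ be continuous with compact support, and let $\psi$ be a mollifier supported in the unit ball. Then $p*\psi$ is a polynomial, and

$$|f*\psi-p*\psi|(x)\le C_\psi\, e^{C\kappa W(x)}\|f-p\|_{L^2(e^{-\kappa W})}.$$

Since $\kappa$ is arbitrary and $f*\psi$ approximates $f$ uniformly, the proposition holds for such $f$. As $W\to\infty$, truncation gives the general case. ∎

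*Proof of Theorem 1 when $\Lambda=\infty$ off $\mathbb R^d$.* By (6), $\int e^{q\kappa W}d\nu<\infty$ whenever $q\kappa<1$. Proposition 1 thus gives conditions 2 and 3.

Let $\ell$ be a real linear form and let $\zeta\notin\mathbb R$. Applying Proposition 1 to $1/(\ell-\zeta)$ with $\kappa=1/8$ yields polynomials $p_k$ such that

$$q_k:=1-(\ell-\zeta)p_k\quad\text{satisfies}\quad|q_k|\le\epsilon_ke^{W/4},\qquad\epsilon_k\to0. \tag{14}$$

Suppose $\nu'$ has the same moments as $\nu$. Then $\int|q_k|^2d\nu'=\int|q_k|^2d\nu\to0$, so $p_k\to1/(\ell-\zeta)$ in $L^2$ of both measures. The laws of $\ell$ under $\nu$ and $\nu'$ therefore have the same Stieltjes transform. By the Cramér–Wold theorem, $\nu'=\nu$. This is condition 1.

Finally, let $\omega$ be a Jensen measure for $z$. Take $\ell(w)=\operatorname{Im}z\cdot w$ and $\zeta=\ell(z)$. Then $q_k(z)=1$, so $0\le\log\epsilon_k+\frac14\int W\,d\omega$ for every $k$. This forces $\int W\,d\omega=\infty$, which is condition 4. ∎

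## 4 Analytic Continuation of Limits of Polynomials

**Proposition 2.** *Suppose $\Lambda$ is finite at some non-real point. Then there is a unit vector $v\in\mathbb R^d$ with the following properties.*

1. *$\Lambda$ is locally bounded on $\mathbb R^d+i\mathbb Rv$.*
2. *If $f$ is a limit of polynomials in $L^1(\nu)$, then for almost every $x'\in v^\perp$, the function $\tau\mapsto f(x'+\tau v)$ agrees almost everywhere on $\mathbb R$ with an entire function.*

*Proof.* **Step 1: the set where $\Lambda$ is finite is a convex tube.** Let $u\in\mathcal U$ with $u\le W$ on $\mathbb R^d$, and let $a\in\mathbb R^d$. By (5), the function $(u(\cdot+a)/A-|a|^A)^+$ has the same two properties. Hence

$$\Lambda(z+a)\le A\big(\Lambda(z)+|a|^A\big). \tag{15}$$

It follows that $\{\Lambda<\infty\}=\mathbb R^d+i\Sigma$ for a set $\Sigma\subset\mathbb R^d$. This set is symmetric, and it contains $0$ and some $y_*\ne0$.

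For $y_0,y_1\in\Sigma$, apply Lemma 1 to $\zeta\mapsto u(x+iy_0+\zeta(y_1-y_0))$, with boundary bounds from (15). We get

$$\Lambda(x+iy)\le C_{y_0,y_1}(1+|x|)^A\quad\text{for all }y\in[y_0,y_1]. \tag{16}$$

In particular, $\Sigma$ is convex.

**Step 2: $\Sigma$ contains a line.** Suppose $\Sigma\subset\{|y|<R\}$, and let $M>0$. By $(*)$, there is $u\in\mathcal U$ with $u\le W$ on $\mathbb R^d$ and $u>MR^2$ on $\{|x|\le R,\ |y|=R\}$. Define

$$\tilde u(z):=\begin{cases}\max\big(u(z),\,M(|y|^2-|x|^2)\big),&|y|<R,\\ u(z),&|y|\ge R.\end{cases}$$

The function $|y|^2-|x|^2=-\operatorname{Re}(z\cdot z)$ is pluriharmonic, and $\tilde u=u$ near $\{|y|=R\}$. So $\tilde u\in\mathcal U$. Also, $\tilde u=u\le W$ on $\mathbb R^d$. Therefore $\Lambda(iy_*)\ge M|y_*|^2$ for every $M$, a contradiction.

Thus there are $y_k\in\Sigma$ with $|y_k|\to\infty$ and $y_k/|y_k|\to v$. By convexity and symmetry, $\mathbb Rv\subset\overline\Sigma$. Since $0$ is a relative interior point of $\Sigma$, in fact $\mathbb Rv\subset\Sigma$. Property 1 now follows from (16).

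**Step 3: continuation.** Let $p$ be a polynomial with $\|p\|_{L^1(\nu)}\le1$, and let $\psi$ be measurable with $|\psi|\le1$. The polynomial

$$q(z):=\int_{|a|\le1}p(z+a)\psi(a)\,da$$

satisfies $|q(x)|\le\sup_{|a|\le1}1/\rho(x+a)\le e^{CW(x)}$ on $\mathbb R^d$. By the definition of $\Lambda$, we have $|q|\le e^{C\Lambda}$ on $\mathbb C^d$. Taking the supremum over $\psi$ gives, for every polynomial $p$,

$$\int_{|a|\le1}|p(z+a)|\,da\le e^{C\Lambda(z)}\|p\|_{L^1(\nu)}.$$

By property 1, for every $R$,

$$\int_{|x|\le R}\int_{|s|\le R}|p(x+isv)|\,ds\,dx\le C_R\|p\|_{L^1(\nu)}. \tag{17}$$

Now choose polynomials $p_k$ with $\sum_k\|p_k-f\|_{L^1(\nu)}<\infty$. By (17) and Fubini's theorem, for almost every $x'\in v^\perp$, the polynomials $\zeta\mapsto p_k(x'+\zeta v)$ converge in $L^1_{\rm loc}(\mathbb C)$. They therefore converge locally uniformly to an entire function. Since $p_k\to f$ almost everywhere on $\mathbb R^d$, property 2 follows. ∎

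**Lemma 2.** *If $z\notin\mathbb R^d$ and $\Lambda(z)<\infty$, then $z$ has a Jensen measure $\omega$ with $\int W\,d\omega<\infty$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1 when $\Lambda$ is finite at a non-real point.* By Proposition 2, the indicator of a ball is not a limit of polynomials in $L^1(\nu)$. So conditions 2 and 3 fail. The Hahn–Banach theorem gives a real, nonzero $g$ with $|g|\le1$ that annihilates all polynomials. The probability measure $(1+g)\nu$ then violates condition 1. Condition 4 fails by Lemma 2. ∎

## 5 The PMMSE Converges to the MMSE at Every SNR or at None

**Theorem 2.** *For a random vector $X$ in $\mathbb R^d$ with finite moments, the following are equivalent:*

1. *$\mathrm{pmmse}_n(X,t)\to\mathrm{mmse}(X,t)$ for some $t>0$;*
2. *$\mathrm{pmmse}_n(X,t)\to\mathrm{mmse}(X,t)$ for every $t>0$;*
3. *$\sqrt tX+N$ is determinate for some $t>0$;*
4. *$\sqrt tX+N$ is determinate for every $t>0$;*
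5. *no pair $(X',Y')$ satisfies (3).*

We say that $X$ is of *type A* if these conditions hold, and of *type B* otherwise.

Rescaling the output affects neither determinacy nor the estimation errors. So we work with $Y=X+\sigma N$, where $\sigma=t^{-1/2}$, and denote its density by $\rho_\sigma$.

**Lemma 3.** *For every $\sigma>0$, the density $\rho_\sigma$ is regular. It satisfies (4) if and only if some pair satisfies (3).*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Condition (3) does not involve $\sigma$. Hence Theorem 1 and Lemma 3 show that conditions 3, 4 and 5 are equivalent.

By orthogonality, $\mathrm{pmmse}_n-\mathrm{mmse}$ is the squared $L^2(P_Y)$-distance from the conditional mean to the polynomials of degree at most $n$. By Theorem 1, condition 4 therefore implies condition 2, which implies condition 1.

It remains to show that condition 1 implies condition 3. Suppose that the PMMSE converges at noise level $\sigma$ and that $\rho=\rho_\sigma$ is indeterminate. By Section 3, $\Lambda$ is finite at a non-real point. Let $v$ be the vector from Proposition 2, and choose orthonormal coordinates $x=(\tau,x')$ with $v=e_1$. Since

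$$\mathbb E[X\mid Y=x]=x+\sigma^2\nabla\log\rho(x),$$

the function $\partial_\tau\log\rho$ is a limit of polynomials in $L^1(P_Y)$.

For each $x'$, the function $r(\tau):=\rho(\tau,x')$ extends to an entire function with $|r(\zeta)|\le Ce^{|\operatorname{Im}\zeta|^2/(2\sigma^2)}$. By Proposition 2, $r'/r$ is entire for almost every $x'$. For such $x'$, the function $r$ has no zeros, and Hadamard's factorization theorem shows that $\log r$ is a polynomial of degree at most two. By continuity, $\partial_\tau^3\log\rho=0$ everywhere. Hence

$$\log\rho(\tau,x')=-a(x')\tau^2+b(x')\tau+e(x')$$

for smooth real functions $a,b,e$.

We also have

$$\nabla^2\log\rho(x)=\sigma^{-4}\operatorname{Cov}(X\mid Y=x)-\sigma^{-2}I\succeq-\sigma^{-2}I.$$

Restricting this inequality to the $x'$ variables and letting $\tau\to\pm\infty$ shows that $a$ is concave. Since $\rho$ is bounded, $a\ge0$, and so $a$ is constant. The same inequality then shows that $b$ is affine. Integrability of $\rho$ gives $a>0$.

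Let $\ell(x):=\tau-b(x')/(2a)$. The function $\log\rho+a\ell^2$ does not depend on $\tau$, so it is at most $\log\sup\rho$. Thus $W\ge a\ell^2$.

Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $[-1,1]$. It satisfies $G(s)\le s^2$ for real $s$, and $G(\zeta)\ge\operatorname{arcsinh}|\operatorname{Im}\zeta|$. So the functions

$$u_R(z):=aR^2\,G(\ell(z)/R)$$

belong to $\mathcal U$ and lie below $W$ on $\mathbb R^d$. Because $\operatorname{Im}\ell(iv)=1$,

$$\Lambda(iv)\ge aR^2\operatorname{arcsinh}(1/R)\to\infty\quad\text{as }R\to\infty.$$

This contradicts Proposition 2. ∎

The following sufficient condition removes the MGF assumption of [1].

**Corollary 1.** *If every coordinate of $X$ is of type A, then so is $X$. This holds, in particular, if every coordinate satisfies Carleman's condition $\sum_n\|X_j\|_{2n}^{-1}=\infty$.*

*Proof.* Suppose $(X',Y')$ satisfies (3), and choose $j$ such that the corresponding point $z$ has $z_j\notin\mathbb R$. The $j$-th coordinates of $X'$ and $Y'$ then satisfy (3) for $X_j$. This proves the first claim.

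For the second, put $a_n=\|X_j\|_{2n}$. This sequence is nondecreasing, and $\|X_j+N_j\|_{2n}\le a_n+\sqrt{2n}$. If $a_n>\sqrt n$ eventually, this bound is eventually at most $3a_n$. Otherwise $a_n\le\sqrt n$ for infinitely many $n$, and for these $n$,

$$\sum_{k\le n}(a_k+\sqrt{2k})^{-1}\ge\sqrt n/3.$$

In both cases, $X_j+N_j$ satisfies Carleman's condition and is determinate [3]. ∎

## 6 Entropy and Mutual Information from Moments

**Theorem 3.** *Let $X$ have finite moments and finite differential entropy. If $X$ is of type A, then $h_n(X)\to h(X)$. If $X$ is of type B, then*

$$\lim_{n\to\infty}h_n(X)>\max\{h(Z):Z\text{ has the same moments as }X\}\ge h(X).$$

*Proof.* By (1) and (2),

$$h_n(X)-h(X)=\frac12\int_0^\infty\big(\mathrm{pmmse}_n(X,t)-\mathrm{mmse}(X,t)\big)dt.$$

The integrand is nonnegative and nonincreasing in $n$. It is integrable for $n=1$, since $h_1(X)$ is the entropy of the Gaussian law $\gamma$ with the mean and covariance of $X$. By Theorem 2, its limit vanishes identically for type A and is positive at every $t>0$ for type B. Dominated convergence gives $\lim h_n(X)=h(X)$ in the first case and $\lim h_n(X)>h(X)$ in the second.

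The laws with the same moments as $X$ form a weakly compact set. On this set, $h(Z)=h_1(X)-D(P_Z\|\gamma)$ is upper semicontinuous, so it attains its maximum at some $Z_*$. The type and the values $h_n$ depend only on the moments. Applying the preceding paragraph to $Z_*$ completes the proof. ∎

**Corollary 2.** *Let $X_1$ and $X_2$ be random vectors of type A whose joint entropy is finite. Then*

$$I(X_1;X_2)=\lim_{n\to\infty}\big(h_n(X_1)+h_n(X_2)-h_n(X_1,X_2)\big).$$

*Proof.* The projection argument of Corollary 1, applied to the two blocks, shows that $(X_1,X_2)$ is of type A. All three entropies are finite, so Theorem 3 applies to each term. ∎

## 7 A Determinate Input for Which the Formula Fails

**Theorem 4.** *Let $X$ be uniformly distributed on the union of the intervals*

$$I_k:=[2^k,\ 2^k+2^{-2k^2}],\qquad k\ge1.$$

*Then $X$ has finite moments and finite entropy, and it is determinate. Nevertheless, $X$ is of type B.*

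*Proof.* Finiteness of the moments and of the entropy is immediate.

**$X$ is determinate.** For an indeterminate law on $\mathbb R$, there is a constant $C$ such that $|p(i)|\le C\|p(X)\|_2$ for all polynomials $p$ [3]. For $M\ge1$, set $m_j=\lceil M/\sqrt j\rceil$ and

$$p(x)=\prod_{j=1}^n(1-2^{-j}x)^{m_j}.$$

Then $|p(i)|\ge1$. On $I_k$, the quantity $|1-2^{-j}x|$ is at most $2^{k-j}$ for $j<k$, at most $2^{-2k^2}$ for $j=k$, and at most $1$ for $j>k$. Furthermore,

$$\sum_{j<k}m_j(k-j)\le\tfrac43Mk^{3/2}+\tfrac12k^2\le\tfrac{11}6k^2m_k.$$

For $k\le n$, it follows that $|p|\le2^{-k^2m_k/6}\le2^{-M/6}$ on $I_k$. Hence

$$\mathbb E\,p(X)^2\le2^{-M/3}+C\sum_{k>n}2^{\frac83Mk^{3/2}-k^2}.$$

Letting $n\to\infty$ and then $M\to\infty$ proves determinacy.

**$X$ is of type B.** Let $L$ take the value $2^k$ with probability proportional to $2^{-k^2/2}$, for $k\in\mathbb Z$. Completing the square gives $\mathbb EL^j=2^{j^2/2}$, which are the moments of a lognormal law. Since Gaussian convolution is injective, $L+N$ is indeterminate. By Theorem 1, its density $\rho_L$ satisfies (4). Also,

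$$\rho_L(y)\le C\sup_{k\in\mathbb Z}2^{-k^2/4}e^{-(y-2^k)^2/2}.$$

For each $k\in\mathbb Z$, the interval $I_{\max(k,1)}$ lies within distance $3$ of $2^k$ and has length at least $2^{-2k^2}/4$. So the density $\rho_X$ of $X+N$ obeys

$$\rho_X(y)\ge c\sup_{k\in\mathbb Z}2^{-2k^2}e^{-(y-2^k)^2}\ge c\,\rho_L(y)^8.$$

Thus $\rho_X$ satisfies (4) with the same Jensen measure, and $X+N$ is indeterminate. ∎

## Appendix A: Proof of Lemma 1

By the Phragmén–Lindelöf principle, $w$ is bounded in the strip $0<\operatorname{Im}\zeta<1$ by its Poisson integral. On the line $\operatorname{Im}\zeta=1$, the harmonic measure at $i\theta$ has total mass $\theta$ and density

$$\frac{\sin\pi\theta}{2(\cosh\pi\tau+\cos\pi\theta)}.$$

This density is at most $C\theta e^{-\pi|\tau|}$ for $|\tau|\ge1$. The line therefore contributes at most $C_m\theta b_1$. By symmetry, the other line contributes at most $C_m(1-\theta)b_0$. ∎

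## Appendix B: Proof of Lemma 2

Let $\mathcal F$ be the Banach space of real continuous $f$ on $\mathbb R^d$ with $f/W\to0$ at infinity, normed by $\sup|f|/W$. Its dual consists of the signed measures $\omega$ with $\int W\,d|\omega|<\infty$. By (6), $\mathcal F$ contains the convex cone

$$\mathcal C:=\{u|_{\mathbb R^d}-u(z):u\in\mathcal U\}.$$

The set $\mathcal O:=\{f\in\mathcal F:f<W-\Lambda(z)-1\text{ everywhere}\}$ is nonempty, open and convex. It is disjoint from $\mathcal C$. Indeed, if $u-u(z)\in\mathcal O$, then $(u-u(z)+\Lambda(z)+1)^+$ belongs to $\mathcal U$, lies below $W$ on $\mathbb R^d$, and exceeds $\Lambda(z)$ at $z$.

Separation gives a nonzero $\omega$ that is nonnegative on $\mathcal C$ and nonpositive on $\mathcal O$. Since $\mathcal O$ is stable under subtracting nonnegative functions, $\omega\ge0$. Normalize $\omega$ to be a probability measure. Then $u(z)\le\int u\,d\omega$ for all $u\in\mathcal U$.

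Apply this to $u=\log^+(M|p|)$, subtract $\log M$, and let $M\to\infty$. Monotone convergence gives $\log|p(z)|\le\int\log|p|\,d\omega$. ∎

## Appendix C: Proof of Lemma 3

**Regularity.** The density $\rho_\sigma$ is bounded, smooth and positive, and it has finite moments. The bound $|y+a-X|^2\le2|y-X|^2+2|a|^2$ and Jensen's inequality give

$$\rho_\sigma(y+a)\ge(2\pi\sigma^2)^{d/2}e^{-|a|^2/\sigma^2}\rho_\sigma(y)^2.$$

This implies (5).

**(4) implies (3).** Let $\pi_y$ be the law of $X$ given $X+\sigma N=y$. Bayes's formula gives

$$\log\frac1{\rho_\sigma(y)}=\frac d2\log(2\pi\sigma^2)+D(\pi_y\|P_X)+\frac1{2\sigma^2}\int|x-y|^2\,d\pi_y(x).$$

Draw $Y'\sim\omega$ and then $X'\sim\pi_{Y'}$. By (4), both nonnegative terms on the right have finite expectation. Hence $\mathbb E|X'-Y'|^2<\infty$. By convexity of relative entropy, also $D(P_{X'}\|P_X)<\infty$.

**(3) implies (4).** Let $\lfloor\cdot\rfloor$ denote the coordinatewise integer part, and put $w(k)=\Pr(\lfloor X\rfloor=k)$. For all $x$ and $y$,

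$$\rho_\sigma(y)\ge w(\lfloor x\rfloor)\,(2\pi\sigma^2)^{-d/2}e^{-(|y-x|^2+d)/\sigma^2}.$$

Consequently, by data processing,

$$\mathbb E\log\frac1{\rho_\sigma(Y')}\le C+\frac{\mathbb E|X'-Y'|^2}{\sigma^2}+D(P_{X'}\|P_X)+H(\lfloor X'\rfloor),$$

where $H$ is the discrete entropy. Since $P_{Y'}$ has a finite logarithmic moment, so does $P_{X'}$. Comparison with the distribution on $\mathbb Z^d$ proportional to $(1+|k|)^{-d-1}$ then gives $H(\lfloor X'\rfloor)<\infty$. Thus (4) holds with $\omega=P_{Y'}$. ∎
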